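\documentclass{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}
\def\bbZ{\mathbb{Z}}
\def\bbR{\mathbb{R}}
\def\Vm{\mathcal V_m}
\def\Wm{\mathcal W_m}

\begin{document}

\title[Stable Phaseless Sampling of Splines]{The Cost of Stability in Phaseless Sampling of Real and Complex Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
W.~Sun showed that the intensity $|f|^2$ of a complex cardinal spline of degree $m$ can be recovered linearly from $m+1$ samples per unit length. We ask how much a nonlinear method can save if it has to be Lipschitz stable in the uniform norm.
For complex cardinal splines with unrestricted coefficients, it saves at most a logarithmic factor: even a Lipschitz constant $e^{O(m)}$ requires $(\frac12-o(1))m\log\log m/\log m$ samples per unit length.
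For real cardinal splines on the whole line, a sampling density independent of $m$ gives a Lipschitz constant arbitrarily close to $1$.
If the constant has to be independent of the knots, then Sun's number of samples can be lowered by at most one per knot, even for real splines.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

This paper is concerned with the number of phaseless samples that are needed to recover the intensity $|f|^2$ of a spline $f$ in the presence of noise.

Phase retrieval for frames goes back to Balan, Casazza and Edidin \cite{BCE}. Phaseless sampling in shift-invariant spaces has been studied in \cite{CCSW,CJS,Gro,LiSun,Rom}, among other places. The basic example is the cardinal spline space
\[
  V_m=\Big\{\sum_{i\in\bbZ}c_i\varphi_m(\cdot-i):\,c_i\in\bbR\Big\},
\]
where $m\ge1$ and $\varphi_m$ is the convolution of $m+1$ copies of $\chi_{[0,1]}$. We write $W_m$ for the corresponding space with complex coefficients. As in \cite{Sun}, no growth condition is imposed on the coefficients, so these spaces consist of all $C^{m-1}$ piecewise polynomials of degree at most $m$ with integer knots.

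W.~Sun characterized the phaseless sampling sequences for real splines, first with integer knots \cite{Sun17} and then with arbitrary knots \cite[Theorem 2.7]{Sun}. In $V_m$, their minimal density is $2$. He also characterized the sequences from which $|f|^2$ can be recovered linearly for all $f\in W_m$ \cite[Theorem 1.3]{Sun}. On an interval of length $k$, the smallest of them have $(m+1)k+m$ points. The reason for accepting this larger number is that a linear formula is stable. It is therefore natural to ask whether a nonlinear method can be stable with far fewer samples.

\begin{Definition}
Write $\|h\|_X=\sup_{x\in X}|h(x)|$. Let $H$ be a space of functions on an interval $I$ and let $E\subset I$. The \emph{stability constant} $\kappa(H,I,E)$ is the smallest $\kappa$ such that
\[
   \big\||f|^2-|g|^2\big\|_I\le\kappa\,\big\||f|^2-|g|^2\big\|_E
\]
for all $f,g\in H$ for which the left-hand side is finite. It is $\infty$ if there is no such $\kappa$.
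\end{Definition}

This constant limits every reconstruction method. Indeed, suppose that a map $\mathcal A$ satisfies $\|\mathcal A(y)-|f|^2\|_I\le\Lambda\|y-|f|^2\|_E$ for all $f\in H$ and all data $y$. Taking $y=(|f|^2+|g|^2)/2$ gives $\Lambda\ge\kappa$. Conversely, if $f$ is bounded on $I$ and the noise is at most $\varepsilon$, then any bounded $g\in H$ that fits the data to within $\varepsilon$ recovers $|f|^2$ to within $2\kappa\varepsilon$.

Our first result says that for complex splines the rate $m+1$ is nearly optimal among all stable methods.

\begin{Theorem}\label{thm:complex}
There is an absolute constant $c>0$ with the following property. Let $m,r\ge1$ be integers, let $I$ be $\bbR$ or a compact interval with integer endpoints, and let $E\subset I$. If $\#(E\cap(i-1,i+1))\le r$ for some integer $i$ with $[i-1,i+1]\subset I$, then
\begin{equation}\label{eq:main}
   \kappa(W_m,I,E)\ge\Big(\frac{cm}{r}\Big)^m K^{-r},\qquad K=\min\{m,|I|\}.
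\end{equation}
In particular, if $A$ is fixed and $\kappa(W_m,I,E)\le e^{Am}$, then for every such $i$,
\begin{equation}\label{eq:main2}
   \#(E\cap(i-1,i+1))\ge(1-o(1))\frac{m\log\log m}{\log m},\qquad m\to\infty,
\end{equation}
uniformly in $I$ and $E$.
\end{Theorem}

Thus a bounded sampling density forces $\kappa\ge m^{(1-o(1))m}$. In the other direction, $4m$ Chebyshev points in each knot interval give $\kappa\le\sqrt2$, by the inequality of Ehlich and Zeller \cite{EZ}. We do not know whether the logarithmic factor in \eqref{eq:main2} can be removed. We also point out that $\kappa$ is a worst case over signals of every size. The splines which prove \eqref{eq:main} can be very large compared with the noise, and for $I=\bbR$ they are unbounded.

Linear recovery does not distinguish $V_m$ from $W_m$, because their intensities span the same space. Stable nonlinear recovery does.

\begin{Theorem}\label{thm:real}
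For every $\varepsilon>0$ there is some $\delta>0$ with the following property. If $E\subset\bbR$ contains $\frac12\bbZ$ and meets every closed interval of length $\delta$, then
\[
   \kappa(V_m,\bbR,E)\le1+\varepsilon\qquad\text{for all } m\ge1.
\]
\end{Theorem}

Hence a single grid $\frac1{2N}\bbZ$ serves all degrees, although it admits no linear reconstruction once $m\ge2N$. Some condition at the points $\xi\in\frac12\bbZ$ is needed, since the products $(x-i)_+^m(j-x)_+^m$ with $j-i\in\{1,2\}$ show that $\kappa\ge\exp(m\,\mathrm{dist}(\xi,E)^2)$.

Finally, we consider arbitrary knots $t_0<\dots<t_k$, where the interior knot $t_l$ has multiplicity $m_l\in\{1,\dots,m\}$. Let $\Vm$ and $\Wm$ be the real and complex spline spaces of degree $m$ on $I=[t_0,t_k]$. By \cite[Theorem 3.1]{Sun}, linear recovery needs
\[
   M_k=2m+1+\sum_{l=1}^{k-1}(m+m_l)
\]
samples. Almost all of them are needed by any method that is stable uniformly in the knots.

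\begin{Theorem}\label{thm:knots}
Fix $m$, $k\ge2$, the multiplicities, and $\Lambda\ge1$. There are knots for which
\[
  \kappa(\Vm,I,E)\le\Lambda\quad\text{implies}\quad \#E\ge M_k-k+1>\frac{m}{m+1}M_k.
\]
On the other hand, for any knots there is a set $E$ of $M_k$ points with $\kappa(\Wm,I,E)\le M_k$.
\end{Theorem}

Let us compare these results with earlier ones. Stable algorithms for real signals were given in \cite{CCSW,CJS}, and Cheng and Q.~Sun \cite{CS} proved a Lipschitz estimate for the magnitudes of real signals. The sampling sets in \cite{CS} contain a phase retrievable frame for each local space, which for $V_m$ means $2m+1$ points per knot interval, and the constant depends on the generator. For complex splines, Chen and Wang \cite{CW} use $2m+1$ samples of $|f|$ per knot interval, together with samples of $|f'|$. The instability theorems of \cite{AG,CCD} concern the recovery of $f$ itself rather than of $|f|^2$. We know of no earlier lower bound on the density for nonlinear recovery of $|f|^2$ that grows with the degree, and of no earlier stability estimate at a density independent of the degree.

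Theorem~\ref{thm:complex} is in the spirit of the impossibility theorem of Platte, Trefethen and Kuijlaars \cite{PTK} for analytic functions. Behind Theorem~\ref{thm:real} lies the fact, used by Gr\"ochenig \cite{Gro}, that a product of two integer shifts of a Gaussian is a multiple of a half-integer shift of one fixed Gaussian. For B-splines there are $m+1$ different product shapes. We show that a product of two real splines can use essentially only one of the narrow shapes at each point of $\frac12\bbZ$.

Sections 2, 3 and 4 contain the proofs of Theorems~\ref{thm:complex}, \ref{thm:real} and \ref{thm:knots}, respectively. Section 4 also shows that Theorem~\ref{thm:real} fails after an arbitrarily small perturbation of the knots. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

\section{A Lower Bound in Complex Spline Spaces}

In this section and the next, we put $n=m+1$ and
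\begin{equation}\label{eq:B}
   B(x)=m!\,\varphi_m(x)=\sum_{l=0}^n(-1)^l\binom nl(x-l)_+^m .
\end{equation}
Recall that $B$ is log-concave and supported on $[0,n]$, and that
\[
  B(x)=B(n-x),\qquad 0\le B(x)\le x_+^m,\qquad \sum_{i\in\bbZ}B(x-i)=m!.
\]
We need two lemmas. The first is de Boor's construction of dual functionals \cite{dB}, in a form that records the dependence on the interval.

\begin{Lemma}\label{Lem:dual}
Let $s\in\bbZ$ and let $J\subset[s,s+n]$ be a closed interval of positive length. There is a real linear functional $\lambda$ on $C(J)$ such that $\lambda(B(\cdot-i))=\delta_{i,s}$ for all $i\in\bbZ$ and $|\lambda(\psi)|\le(C/|J|)^m\|\psi\|_J$.
\end{Lemma}

\begin{proof}
We may take $s=0$. Let $\chi$ be the distribution function of a convolution of $n$ uniform densities on intervals of length $|J|/n$, translated so that $\chi=0$ to the left of $J$ and $\chi=1$ to the right of $J$. Then $|\chi^{(l)}|\le(2n/|J|)^l$ for $0\le l\le n$. Let $\omega(x)=(x-1)\cdots(x-m)/m!$. On $[0,n]$, this polynomial and all its derivatives are bounded by $e^n$. Define
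\[
   \lambda(\psi)=\frac1{m!}\int_J\psi\,(\omega\chi)^{(n)}\,dx.
\]
The bound follows from Leibniz' rule. Since $(\omega\chi)^{(n)}$ vanishes outside $J$, the number $\lambda(B(\cdot-i))$ is the $n$-th forward difference of $\omega\chi$ at $i$. Now $\omega\chi$ vanishes at all integers $l\le m$ and agrees with $\omega$ at all integers $l\ge1$. So this difference is $0$ for $i\ne0$, and it is $\omega(n)=1$ for $i=0$.
\end{proof}

The second lemma will be used to remove a polynomial tail.

\begin{Lemma}\label{Lem:tail}
For $0\le j<m$, there is some $v_j\in V_m$ which vanishes on $(-\infty,1]$ and satisfies
\[
   |x^j-x^mv_j(x)|\le C^m m^j,\qquad x\ge1.
\]
\end{Lemma}

\begin{proof}
Let $\lambda_s$ be the functional of Lemma~\ref{Lem:dual} for $J=[s,s+n]$. Put $\psi(x)=x^{j-m}$ and $v_j=\sum_{s\ge2n}\lambda_s(\psi)B(\cdot-s)$. Then $|v_j|\le C^mm^{j-m}$, which gives the estimate for $1\le x\le3n$.

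Let $x\ge3n$, and let $T$ be the Taylor polynomial of $\psi$ at $x$ of degree $m$. Every $s$ with $B(x-s)\ne0$ satisfies $s\ge2n$. Hence $T(x)=\sum_{s\ge2n}\lambda_s(T)B(x-s)$ and
\[
   |\psi(x)-v_j(x)|\le C^m\|\psi-T\|_{[x-n,x+n]}\le C^mn^nx^{j-m-n},
\]
where we used $|\psi^{(n)}(y)|/n!\le4^my^{j-m-n}$. After multiplication by $x^m$, the right-hand side becomes $C^mn^j(n/x)^{n-j}\le C^mm^j$.
\end{proof}

The idea of the following proof is that $(1+x)^m+(1-x)^m$ has many complex zeros near the origin, so that it almost has a large common factor with $x^m$.

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
We may assume that $i=0$. Since $\kappa\ge1$, we may also assume that $r\le m/6$, by taking $c\le1/6$. Put
\[
   F(x)=(1+x)^m+(1-x)^m,\qquad U(x)=(x+1)_+^m+(-1)^m(x-1)_+^m .
\]
Let $w(x)=\sum_{j=0}^rw_jx^j$ be a real polynomial. As $F(0)\ne0$, there are unique real polynomials $p,q$ of degree less than $m$ with
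\begin{equation}\label{eq:bezout}
   p(x)F(x)+q(x)x^m=w(x).
\end{equation}
The function $h_0=pU+q\,x_+^m$ depends linearly on $w$, and
\[
  h_0=0 \text{ on }(-\infty,-1],\qquad h_0=(1+x)^mp \text{ on }[-1,0],\qquad h_0=w\text{ on }[1,\infty).
\]
Since $w$ has $r+1$ coefficients, we can choose $w\ne0$ such that $h_0$ vanishes on $E\cap(-1,1)$. Then $p\ne0$, because $r<m$. We normalize $w$ so that $\|h_0\|_{[-1,0]}=1$.

We claim that
\begin{equation}\label{eq:wsmall}
   |w_j|\le(Cr/m)^m,\qquad 0\le j\le r.
\end{equation}
We have $|p|\le2^m$ on $[-1/2,0]$. By Bernstein's estimate for the growth of a polynomial off an interval, $|p|\le C^m$ on the closed unit disc. By \eqref{eq:bezout}, $-q(x)x^m$ is the sum of the terms of $pF$ of degree at least $m$. Cauchy's estimate for the coefficients of $pF$ now gives $|q|\le C^m$ on the same disc. The points
\[
   z_l=\sqrt{-1}\,\tan\frac{(2l+1)\pi}{2m},\qquad 0\le l\le r,
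\]
are zeros of $F$. They satisfy $|z_l|\le6r/m\le1$ and $|z_l-z_{l'}|\ge|l-l'|/m$. Hence $|w(z_l)|=|q(z_l)||z_l|^m\le(Cr/m)^m$. For $|z|\le1$, Lagrange interpolation gives
\[
  |w(z)|\le\Big(\frac{Cr}m\Big)^m\sum_{l=0}^r\frac{(2m)^r}{l!\,(r-l)!}
  =\Big(\frac{Cr}m\Big)^m\frac{(4m)^r}{r!}\le\Big(\frac{Cr}m\Big)^me^{4m},
\]
and \eqref{eq:wsmall} follows.

If $|I|\le m$, put $v=0$. Otherwise put $v=\sum_{j=0}^rw_jv_j$, with $v_j$ from Lemma~\ref{Lem:tail}. Let
\[
   h=pU+(q-v)\,x_+^m .
\]
Then $h=h_0$ on $(-\infty,1]$, and in both cases $|h|\le(Cr/m)^mK^r$ on $I\cap[1,\infty)$. Therefore
\[
   1\le\|h\|_I<\infty,\qquad \|h\|_E\le(Cr/m)^mK^r.
\]
The functions $a=p+\sqrt{-1}\,(q-v)$ and $b=U+\sqrt{-1}\,x_+^m$ belong to $W_m$, and
\[
   h=\mathrm{Re}(a\bar b)=\Big|\frac{a+b}2\Big|^2-\Big|\frac{a-b}2\Big|^2 .
\]
This proves \eqref{eq:main}.

For $0<\theta<1$ and $r=\lfloor\theta m\log\log m/\log m\rfloor$, the logarithm of the right-hand side of \eqref{eq:main} is at least $(1-\theta-o(1))m\log\log m$. This exceeds $Am$ for large $m$, which gives \eqref{eq:main2}.
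\end{proof}

\section{Uniformly Stable Sampling in Real Spline Spaces}

For $f,g\in V_m$, we have $f^2-g^2=uv$ with $u=f+g$ and $v=f-g$. So we have to prove a sampling inequality for bounded products of two real splines. Write
\[
   u(x)=\sum_ia_iB(x-i),\qquad v(x)=\sum_jb_jB(j-x).
\]
The product $B(x-i)B(j-x)$ vanishes identically unless $0<j-i<2n$, and we consider only such pairs $(i,j)$. Put $\ell(L)=\min\{L,2n-L\}$. With $\ell=\ell(j-i)$, the symmetry of $B$ gives
\begin{equation}\label{eq:expand}
   u(x)v(x)=\sum_{(i,j)}c_{ij}\,\beta_\ell\Big(x-\frac{i+j}2\Big),
\end{equation}
where
\[
   c_{ij}=a_ib_j(\ell/2)^{2m},\qquad \beta_\ell(y)=(\ell/2)^{-2m}B(\ell/2+y)B(\ell/2-y).
\]
The function $\beta_\ell$ is even and log-concave, so it is monotone on each side of $0$. Moreover,
\begin{equation}\label{eq:beta}
   0\le\beta_\ell(y)\le(1-4y^2/\ell^2)_+^m\le e^{-4my^2/\ell^2}.
\end{equation}

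\subsection{Coefficients of a Bounded Product}

We use two classical estimates for polynomials, due to Remez and Cartan.

\begin{Proposition}[{\cite[Section 5.1]{BE}}]\label{prop:remez}
Let $p$ be a real polynomial of degree at most $m$, let $J$ be a compact interval and let $0<\theta<1$. Then $|p|\ge(\theta/4)^m\|p\|_J$ on $J$ outside a set of measure at most $\theta|J|$.
\end{Proposition}

\begin{Proposition}[{\cite[Chapter I, Theorem 11]{Levin}}]\label{prop:cartan}
Let $Q\ne0$ be a polynomial of any degree, and let $A_1$ and $A_2$ be the maxima of $|Q|$ on $|z|\le1$ and on $|z|\le12$, respectively. Then $|Q|\ge A_1(A_1/A_2)^C$ on $[-1,1]$ outside a set of measure at most $1/8$.
\end{Proposition}

To get this form, apply the cited theorem to the disc of radius $2$ centered at a point where $A_1$ is attained.

The next lemma is the main step. It limits the cancellation in \eqref{eq:expand}.

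\begin{Lemma}\label{Lem:key}
If $u,v\in V_m$ and $uv$ is bounded, then for every pair $(i,j)$,
\[
   |c_{ij}|\le Ce^{C\ell^2/m}\|uv\|_\bbR,\qquad \ell=\ell(j-i).
\]
\end{Lemma}

\begin{proof}
\emph{Step 1. Choice of an extremal pair.}
Let
\[
   P(t)=\eta m\log(1+Dt^2/m^2),
\]
where the absolute constants $\eta\in(0,1/8]$ and $D\ge1$ will be chosen below. Since $P(t)\le\eta Dt^2/m$, it suffices to show that
\[
   A:=\sup_{(i,j)}|c_{ij}|e^{-P(\ell(j-i))}\le C\|uv\|_\bbR .
\]
Let $J$ be a knot interval on which $B(x-i)B(j-x)\not\equiv0$. Lemma~\ref{Lem:dual} and Proposition~\ref{prop:remez} give $|a_ib_j|\le C^m\|u\|_J\|v\|_J\le C^m\|uv\|_J$. Hence $A$ is finite. We may assume that $A>0$.

Take a pair $(i,j)$ at which the quantity under the supremum is at least $A/2$. Interchanging $u$ and $v$ replaces $j-i$ by $2n-(j-i)$. After this interchange if necessary, a translation and a scaling, we may assume that
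\[
   i=0,\qquad j=L\le n,\qquad a_0=b_L=1.
\]
Comparing the pairs $(s,L)$ and $(0,L)$, we get
\begin{equation}\label{eq:as}
   |a_s|\le2(L/\ell')^{2m}e^{P(\ell')-P(L)},\qquad \ell'=\ell(L-s),\quad 0<L-s<2n.
\end{equation}
The coefficients of $v(L-x)=\sum_sb_{L-s}B(x-s)$ satisfy the same conditions. So every estimate for $u$ below also holds for $v(L-\cdot)$.

Put $\mu=LP'(L)$. The first derivative of $\vartheta\mapsto P(Le^\vartheta)$ lies in $[0,2\eta m]$, and the second lies in $[0,\eta m]$. Hence
\begin{equation}\label{eq:P}
   P(Le^\vartheta)-P(L)\le\min\{2\eta m\vartheta_+,\ \mu|\vartheta|+\eta m\vartheta^2\}.
\end{equation}
Set
\[
   x_0=L/2,\qquad \tau=1+(L^2+\mu^2)/m .
\]
In Steps 2--4 we show that there are absolute constants $\eta_0$ and $C_0$ such that, for all $\eta\le\eta_0$ and all $D\ge1$,
\begin{equation}\label{eq:claim}
   \|uv\|_\bbR\ge e^{-C_0\tau}x_0^{2m}.
\end{equation}

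This implies the lemma. Indeed, $\mu\le2\eta m$ and $\mu\le2P(L)$, so $\mu^2/m\le4\eta P(L)$. Since $L\le2m$, the concavity of the logarithm gives $P(L)\ge\frac\eta4\log(1+4D)L^2/m$. Choosing first $\eta$ small and then $D$ large, we obtain $C_0\tau\le C_0+P(L)$. Thus $A\le2x_0^{2m}e^{-P(L)}\le2e^{C_0}\|uv\|_\bbR$.

\emph{Step 2. A rough lower bound.}
We first prove that
\begin{equation}\label{eq:rough}
   \|uv\|_\bbR\ge(cL)^{2m}.
\end{equation}
Let $X=[L/4,3L/4]$. If $x\in X$ and $x-n<s<x$, then $\ell(L-s)\ge L/4$, and so $|a_s|\le C^m$ by \eqref{eq:as} and \eqref{eq:P}. As $\sum_s|B^{(m)}(x-s)|=2^mm!$ off the knots, we get $|u^{(m)}|\le C^mm!$ a.e.\ on $X$. By Taylor's formula and Lemma~\ref{Lem:dual}, there is an absolute constant $C_1\ge1$ with the following two properties.
\begin{enumerate}
\item[(a)] For every $x_1\in X$, there is a polynomial $p$ of degree at most $m$ with $|u(x)-p(x)|\le(C_1|x-x_1|)^m$ on $X$.
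\item[(b)] $\|u\|_J\ge(|J|/C_1)^m$ for every closed interval $J\subset X$.
\end{enumerate}
From (a) and Proposition~\ref{prop:remez} we obtain a third property.
\begin{enumerate}
\item[(c)] If $x_1\in J\subset X$, $|u(x_1)|\ge d^m$ and $|J|=\theta d/(8C_1)$, then $|u|\ge(\theta d/8)^m$ on $J$ outside a set of measure at most $\theta|J|$.
\end{enumerate}
All three properties hold for $v$ as well.

Apply (b) on $X$, and then (c) with $d=L/(2C_1)$ and $\theta=1/(64C_1^2)$. We get an interval $J\subset X$ of length $cL$ on which $|u|\ge(cL)^m$ outside a set of measure $|J|/(64C_1^2)$. Next apply (b) to $v$ on $J$, and then (c) on a subinterval of $J$, with $d=|J|/C_1$ and $\theta=1/2$. We get $|v|\ge(cL)^m$ on a subset of $J$ of measure at least $|J|/(32C_1^2)$. Both bounds hold at some point, which proves \eqref{eq:rough}.

\emph{Step 3. Approximation by a short sum of powers.}
Let $R\ge1$ be a large absolute constant, to be fixed in Step 4, and let $\varepsilon_0\le(100R)^{-2}$ be a sufficiently small absolute constant. Until $R$ is fixed, the constants $C$ and $c$ do not depend on $R$ or $\varepsilon_0$. If $\tau\ge\varepsilon_0m$, then \eqref{eq:claim} follows from \eqref{eq:rough}. So we assume that $\tau<\varepsilon_0m$, and we put
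\[
   \zeta=\sqrt{\tau/m},\qquad S=R\zeta L,\qquad \nu=m/L .
\]
Then $m>1/\varepsilon_0$ and $\nu>\varepsilon_0^{-1/2}$ are large, and
\begin{equation}\label{eq:params}
   \frac Lm\le\zeta\le\frac1{100R},\qquad S\le R\tau,\qquad \nu S\ge R^2\tau,\qquad 2ne^{-\nu/2}\le\frac m{\nu^2}\le\tau .
\end{equation}

Introduce the variable $z$ by $x_0/x=1+\zeta z$. For an integer $s$, write $t=s/x_0$ and
\[
   \Gamma_s=(1-t+12\zeta|t|)_+^m .
\]
Since $1-s/x=1-t-t\zeta z$, we have $(1-s/x)_+^m\le\Gamma_s$ for real $|z|\le12$. If $t\le1$, we also have $|1-s/x|^m\le\Gamma_s$ for complex $|z|\le12$. We claim that
\begin{equation}\label{eq:major}
   |a_s|\Gamma_s\le e^{C\tau}(1+t^2)^{-cm},\qquad s>-n.
\end{equation}

If $t\ge3/2$, then $\Gamma_s=0$. Next let $t<-T$, where $T$ is a large absolute constant. Then $\Gamma_s\le(2|t|)^m$. Since $L\le n/3$, we have $\ell'\ge(L-s)/2\ge|t|L/4$. By \eqref{eq:as} and \eqref{eq:P},
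\[
   |a_s|\Gamma_s\le2\big(2|t|\,(4/|t|)^{7/4}\big)^m\le2|t|^{-m/2}.
\]
Finally, let $-T\le t<3/2$. As $\varepsilon_0$ is small, $\ell'=L-s=L(1-t/2)$. We have
\[
   \frac{1-t+12\zeta|t|}{(1-t/2)^2}=1-\frac{t^2/4-12\zeta|t|}{(1-t/2)^2}\le\exp(C\zeta^2-c_1t^2)
\]
with an absolute constant $c_1>0$. Since $|\log(1-t/2)|\le|t|$, \eqref{eq:P} gives
\[
   P(\ell')-P(L)\le\mu|t|+\eta mt^2\le C\tau+c_1mt^2/2,
\]
provided that $\eta\le\eta_0:=\min\{1/8,c_1/4\}$. Together with \eqref{eq:as}, this proves \eqref{eq:major}.

By Bernoulli's inequality, $\sum_s(1+t^2)^{-cm/2}\le1+CL/\sqrt m\le e^{C\tau}$. So \eqref{eq:major} yields
\begin{equation}\label{eq:sums}
   \sum_{s>-n}|a_s|\Gamma_s\le e^{C\tau},\qquad
   \sum_{s>-n,\ |s|>S}|a_s|\Gamma_s\le e^{(C-cR^2)\tau}.
\end{equation}
For $|s|\le S$ we have $|t|\le1/50$, and therefore $\Gamma_{s+l}\le\Gamma_se^{-\nu l}$ for all $l\ge0$. By \eqref{eq:params},
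\begin{equation}\label{eq:binom}
   \sum_{l\ge0}\binom nle^{-\nu l}\le e^\tau,\qquad
   \sum_{l>S}\binom nle^{-\nu l}\le e^{-\nu S/2}(1+e^{-\nu/2})^n\le e^{(1-R^2/2)\tau}.
\end{equation}

Define a polynomial in $z$ by
\[
   Q(z)=\sum_{|s|\le S}\ \sum_{0\le l\le S}(-1)^l\binom nla_s\Big(1-\frac{s+l}x\Big)^m
       =\sum_{|j|\le N}\gamma_j\Big(1-\frac jx\Big)^m,
\]
where $N=\lfloor2S\rfloor\le L/50$ and $\gamma_j$ collects the terms with $s+l=j$. For $-1\le z\le1$ we have $x>N$, and $x^mQ(z)$ is obtained from $u(x)$ by dropping the B-splines with $|s|>S$ and then the terms of \eqref{eq:B} with $l>S$. Hence \eqref{eq:sums} and \eqref{eq:binom} give
\begin{align}
   |x^{-m}u(x)-Q(z)|&\le e^{(C-cR^2)\tau}, && -1\le z\le1,\label{eq:approx}\\
   |Q(z)|&\le e^{C\tau}, && z\in\mathbb C,\ |z|\le12.\label{eq:Qup}
\end{align}

\emph{Step 4. A lower bound for the short sum.}
We show that
\begin{equation}\label{eq:Qlow}
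   \max_{|z|\le1}|Q(z)|\ge e^{-CR\tau}.
\end{equation}
Note that this exponent is linear in $R$, while the one in \eqref{eq:approx} is quadratic.

For $j\le0$, $\gamma_j$ is the coefficient of $w^j$ in $(1-w)^n\sum_{|s|\le S}a_sw^s$. Consequently,
\[
   1=a_0=\sum_{0\le l\le S}\binom{n+l-1}l\gamma_{-l}.
\]
Now $(1+l/x_0)^m\ge e^{\nu l}$ for $0\le l\le S$, and $\sum_{l\ge0}\binom{n+l-1}le^{-\nu l}=(1-e^{-\nu})^{-n}\le e^\tau$. So there is an integer $j_0\in[-S,0]$ with
\begin{equation}\label{eq:j0}
   |\gamma_{j_0}|(1-j_0/x_0)^m\ge e^{-\tau}.
\end{equation}

If $N=0$, this is already \eqref{eq:Qlow}. Otherwise we remove the other terms one by one, as is customary for Tur\'an-type inequalities; compare \cite{Naz}. We work with $y=1/x$. By \eqref{eq:params}, the disc $|z|\le1$ contains the disc $|y-1/x_0|\le2/m$. On the latter, $|1-jy|\le2$ for $|j|\le N$. For $1\le d\le m$, we have
\[
   \Big((1-jy)\frac{\partial}{\partial y}+dj\Big)(1-sy)^d=d(j-s)(1-sy)^{d-1}.
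\]
Apply these operators to $Q$ for the $2N$ indices $j\ne j_0$, with $d=m,m-1,\dots$ in turn. At each step, decrease the radius of the disc by $1/(mN)$. By Cauchy's estimate, each step multiplies the maximum modulus by at most $3mN$. Since $2N\le m/2$, we arrive at
\[
  |\gamma_{j_0}|\Big(1-\frac{j_0}{x_0}\Big)^{m-2N}\Big(\frac m2\Big)^{2N}\prod_{|j|\le N,\ j\ne j_0}|j-j_0|\le(3mN)^{2N}\max_{|z|\le1}|Q(z)|.
\]
The product is at least $(N!)^2\ge(N/e)^{2N}$, and $1\le1-j_0/x_0\le2$. By \eqref{eq:j0}, the maximum is at least $e^{-\tau}(12e)^{-2N}$. As $N\le2R\tau$, we get \eqref{eq:Qlow}.

By \eqref{eq:Qup}, \eqref{eq:Qlow} and Proposition~\ref{prop:cartan}, we have $|Q|\ge e^{-CR\tau}$ on $[-1,1]$ outside a set of measure $1/8$. Fix $R$ so large that the right-hand side of \eqref{eq:approx} is at most half of this bound for all $\tau\ge1$.

The interval $J_0=\{x:|x-x_0|\le\zeta x_0/2\}$ corresponds to a part of $-1\le z\le1$, and $|dx/dz|\le2|J_0|$ there. Hence $|u(x)|\ge e^{-C\tau}x^m$ on at least three quarters of $J_0$. Since $J_0$ is invariant under $x\mapsto L-x$, we also have $|v(x)|\ge e^{-C\tau}(L-x)^m$ on at least three quarters of $J_0$. At a common point,
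\[
   |u(x)v(x)|\ge e^{-C\tau}x_0^{2m}(1-\zeta^2/4)^m\ge e^{-C\tau}x_0^{2m},
\]
which is \eqref{eq:claim}.
\end{proof}

For $\xi\in\frac12\bbZ$ and $\sigma>0$, let $\mathcal G(\xi,\sigma)$ be the set of pairs $(i,j)$ with $i+j=2\xi$ and $\ell(j-i)\le\sigma\sqrt m$. By \eqref{eq:beta}, these pairs give the terms of \eqref{eq:expand} with center $\xi$ and width at most of order $\sigma$. Because the matrix $(a_ib_j)$ has rank at most one, few of them can be large.

\begin{Lemma}\label{Lem:sparse}
Suppose that $\|uv\|_\bbR\le1$. Then
\[
   \sum_{(i,j)\in\mathcal G(\xi,\sigma)}|c_{ij}|\le Ce^{C\sigma^2}.
\]
If $\sigma\le1$ and one largest term is omitted, then the remaining sum is at most $C\sigma^2$.
\end{Lemma}

\begin{proof}
Take two pairs $(i,j)$ and $(i',j')$ in $\mathcal G(\xi,\sigma)$ with $|c_{ij}|\le|c_{i'j'}|$. Write $L=j-i$, $L'=j'-i'$, $\ell=\ell(L)$ and $\ell'=\ell(L')$. Both $j'-i$ and $j-i'$ are equal to $(L+L')/2$. Put $\bar\ell=\ell((L+L')/2)$. Since $a_ib_j\cdot a_{i'}b_{j'}=a_ib_{j'}\cdot a_{i'}b_j$, Lemma~\ref{Lem:key} gives
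\begin{equation}\label{eq:cross}
   |c_{ij}|\le|c_{ij}c_{i'j'}|^{1/2}
   =|c_{ij'}c_{i'j}|^{1/2}\Big(\frac{\ell\ell'}{\bar\ell^2}\Big)^m
   \le Ce^{C\bar\ell^2/m}\Big(\frac{\ell\ell'}{\bar\ell^2}\Big)^m .
\end{equation}

Divide $\mathcal G(\xi,\sigma)$ into two classes, according as $L\le n$ or $L>n$. If the two pairs are in the same class, then $\bar\ell=(\ell+\ell')/2\le\sigma\sqrt m$ and $\ell\ell'=\bar\ell^2-(i-i')^2$. So
\[
   |c_{ij}|\le Ce^{C\sigma^2}e^{-(i-i')^2/\sigma^2}.
\]
Let $(i',j')$ give a largest term of its class, and sum over $i$. This proves the first assertion. It also shows that, for $\sigma\le1$, the other terms of that class add up to at most $C\sigma^2$.

Now let $\sigma\le1$, and let $(i',j')$ give a largest term of the whole sum. The other class has at most $\sqrt m$ pairs. For each of them we have $m/2\le\bar\ell\le n$, so $|c_{ij}|\le(C\sigma^2/m)^m$ by \eqref{eq:cross}. These terms also add up to at most $C\sigma^2$.
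\end{proof}

\subsection{The Sampling Inequality}

The wide terms of \eqref{eq:expand} are nearly bandlimited. Fix a real Schwartz function $\phi$ with $\hat\phi=1$ on $[-2,2]$, where $\hat\phi(\omega)=\int\phi(x)e^{-\sqrt{-1}\,\omega x}dx$. Put $\phi_\Omega=\Omega\phi(\Omega\,\cdot)$.

\begin{Lemma}\label{Lem:band}
Let $m\ge4$, $1\le\ell\le n$, $\sigma=\ell/\sqrt m$ and $\Omega\ge e^8$. Then
\[
   |\beta_\ell(y)-\beta_\ell*\phi_\Omega(y)|\le Ce^{C\sigma^2}\Omega^{-\sigma^2/16}(1+|y|)^{-2},\qquad y\in\bbR.
\]
\end{Lemma}

\begin{proof}
Put $x_0=\ell/2$, $\alpha=m/x_0\ge1$ and $G(x)=x_0^{-m}B(x)e^{-\alpha(x-x_0)}$. Then $0\le G\le1$ and $\beta_\ell(y)=G(x_0+y)G(x_0-y)$. Since $m/\alpha^2=\sigma^2/4$ and $e^{-\alpha}\le\alpha^{-2}$, Stirling's formula gives
\[
   |\hat G(\omega)|=\frac{m!\,e^m}{x_0^m}\bigg|\frac{1-e^{-\alpha-\sqrt{-1}\,\omega}}{\alpha+\sqrt{-1}\,\omega}\bigg|^n
   \le C\sigma e^{\sigma^2}\Big(1+\frac{\omega^2}{\alpha^2}\Big)^{-m/2}.
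\]
By Bernoulli's inequality, $(1+\omega^2/\alpha^2)^{m/4}$ is at least $1+\sigma^2\omega^2/16$, and it is also at least $(1+\omega^2)^{\sigma^2/16}$. Hence
\[
   \int_{|\omega|>\Omega}|\hat G(\omega)|\,d\omega\le C\rho,\qquad \rho:=e^{\sigma^2}\Omega^{-\sigma^2/8}\le1.
\]
So $G$ is uniformly within $C\rho$ of an $L^2$ function with spectrum in $[-\Omega,\Omega]$. It follows that $\beta_\ell$ is uniformly within $C\rho$ of an $L^1$ function with spectrum in $[-2\Omega,2\Omega]$. Therefore $|\beta_\ell-\beta_\ell*\phi_\Omega|\le C\rho$.

On the other hand, \eqref{eq:beta} shows that both $\beta_\ell(y)$ and $|\beta_\ell*\phi_\Omega(y)|$ are at most $C(1+\sigma)^4(1+|y|)^{-4}$. The geometric mean of the two estimates gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
For $m\le3$, the assertion follows from Markov's inequality on each knot interval. Let $m\ge4$, and let $h=uv$ satisfy $\|h\|_\bbR=1$. Fix $\sigma_0\in(0,1]$. Write $h=h_1+h_2$, where $h_1$ consists of the terms of \eqref{eq:expand} with $\ell\le\sigma_0\sqrt m$.

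By Lemma~\ref{Lem:sparse} and \eqref{eq:beta}, the terms of $h_1$ with center $\xi$ contribute at most $Ce^{-4(x-\xi)^2/\sigma_0^2}$ at the point $x$. Hence $h_1$ and $h_2$ are bounded by $C$. By the second part of Lemma~\ref{Lem:sparse}, for every $\xi\in\frac12\bbZ$,
\begin{equation}\label{eq:narrow}
   |h_1(x)-g_\xi(x)|\le C\sigma_0^2,\qquad |x-\xi|\le1/3,
\end{equation}
where $g_\xi$ is zero or a single term of \eqref{eq:expand} with center $\xi$. In particular, $g_\xi$ is monotone on each side of $\xi$.

Group the terms of $h_2$ according to the integer $p\ge0$ with $2^p\sigma_0<\ell/\sqrt m\le2^{p+1}\sigma_0$. Lemmas~\ref{Lem:sparse} and \ref{Lem:band} give, after summation over the centers,
\[
   \|h_2-h_2*\phi_\Omega\|_\bbR\le C\sum_{p\ge0}\exp\Big(4^p\sigma_0^2\Big(C-\frac{\log\Omega}{16}\Big)\Big).
\]
Choose $\Omega$, depending only on $\sigma_0$, so that this is at most $\sigma_0^2$. The function $F=h_2*\phi_\Omega$ satisfies $|F'|\le C\Omega$. By \eqref{eq:narrow},
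\[
   |h(x)-g_\xi(x)-F(x)|\le C\sigma_0^2,\qquad |x-\xi|\le1/3.
\]

Let $\delta\le1/12$ and $x\in\bbR$. Take $\xi\in\frac12\bbZ$ with $|x-\xi|\le1/4$. Since $\xi\in E$, there are points $x'\le x\le x''$ of $E$, both within $\delta$ of $x$, such that $\xi\notin(x',x'')$. Then $g_\xi(x)$ is a convex combination of $g_\xi(x')$ and $g_\xi(x'')$. Hence
\[
   |h(x)|\le\max\{|h(x')|,|h(x'')|\}+C\sigma_0^2+C\Omega\delta .
\]
Taking the supremum over $x$, we get $\|h\|_E\ge1-C\sigma_0^2-C\Omega\delta$. This is at least $1/(1+\varepsilon)$ if we choose first $\sigma_0$ and then $\delta$ small enough. Neither choice depends on $m$.
\end{proof}

\section{Lower Bounds in Spline Spaces with Arbitrary Knots}

We use two simple facts. Every product of two real splines is a difference of two squares of real splines. Also, $\Vm$ contains $q(x)(x-t_j)_+^{m+1-m_j}$ for every interior knot $t_j$ and every real polynomial $q$ of degree less than $m_j$.

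\begin{proof}[Proof of Theorem~\ref{thm:knots}]
Let $t_j=-\theta^j$ for $0\le j\le k$, where $0<\theta\le1/2$. Consider the disjoint intervals
\[
   I_0=[t_0,t_1),\qquad I_j=(t_j,t_{j+1})\quad(1\le j\le k-2),\qquad I_{k-1}=(t_{k-1},t_k].
\]
Put $d_0=2m$ and $d_j=m+m_j-1$ for $j\ge1$. Let $p$ be a monic polynomial of degree at most $d_j$ whose zeros are all real. Define
\[
   h=p\quad\text{if } j=0,\qquad h=p(x)(x-t_j)_+^{m+1-m_j}\quad\text{if } j\ge1.
\]
By distributing the linear factors of $p$, we can write $h$ as a product of two elements of $\Vm$.

Suppose that $\kappa(\Vm,I,E)\le\Lambda$. If $\#(E\cap I_{k-1})\le d_{k-1}$, then such an $h$ with $j=k-1$ vanishes on all of $E$, which is impossible. Hence $\#(E\cap I_{k-1})\ge d_{k-1}+1$.

Next suppose that $\#(E\cap I_j)<d_j$ for some $j\le k-2$. Choose $p$ to vanish on $E\cap I_j$ and at $t_{j+1}$. Then $h$ vanishes on $E\cap[t_0,t_{j+1}]$. On $[t_j,t_k]$, it is a polynomial of degree at most $2m$ with a zero at $t_{j+1}$. Moreover, $t_k-t_{j+1}\le2\theta(t_{j+1}-t_j)$. By scaling and the equivalence of norms on polynomials of degree at most $2m$,
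\[
   \|h\|_E\le\|h\|_{[t_{j+1},t_k]}\le C_m\theta\,\|h\|_{[t_j,t_{j+1}]},
\]
where $C_m$ depends only on $m$. This is impossible if $\theta<1/(C_m\Lambda)$. For such $\theta$, therefore,
\[
   \#E\ge1+\sum_{j=0}^{k-1}d_j=M_k-k+1.
\]
Since $M_k>(m+1)k$, this number exceeds $mM_k/(m+1)$.

For the last assertion we use Fekete points. By \cite[Lemma 3.2]{Sun}, the functions $|f|^2$ with $f\in\Wm$ span a real space of dimension $M_k$. Choose $M_k$ points of $I$ which maximize the absolute value of the collocation determinant of a basis of this space. By Cramer's rule, the corresponding Lagrange functions are bounded by $1$. Hence $\kappa(\Wm,I,E)\le M_k$.
\end{proof}

The knots in this proof are far from uniform. We close with an example which shows that even nearly uniform knots are not enough for Theorem~\ref{thm:real}.

\begin{Example}\upshape
Fix $0<\theta\le1/2$ and $\Lambda>1$. For large $m$, let $L$ be the largest integer with $4L^2\le\theta\sqrt{m/\log\Lambda}$. Consider real splines of degree $m$ on $\bbR$ with the simple knots
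\[
   t_i=i+\frac{\theta i}L\quad(0\le i<L),\qquad t_i=i\quad(L\le i<2L),\qquad t_{i+2L}=t_i+2L.
\]
Then $|t_i-i|\le\theta$ for all $i$. For $0\le i<L\le j<2L$, the $L^2$ midpoints $(t_i+t_j)/2$ are at mutual distance at least $\theta/(2L)$. At distance $y$ from its midpoint, the product $(x-t_i)_+^m(t_j-x)_+^m$ is at most $e^{-my^2/L^2}$ times its maximum.

Hence a set $E$ with stability constant less than $\Lambda$ has a point at distance less than $L\sqrt{(\log\Lambda)/m}\le\theta/(4L)$ from each midpoint. These points are distinct, so $E$ has at least $L^2$ points in each period. Its density is thus at least $L/2$, which is of order $m^{1/4}$.
\end{Example}

\begin{thebibliography}{99}

\bibitem{AG} R. Alaifari and P. Grohs, Phase retrieval in the general setting of continuous frames for Banach spaces, SIAM J. Math. Anal. 49 (2017), 1895--1911.

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

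\bibitem{dB} C. de Boor, On local linear functionals which vanish at all B-splines but one, in: Theory of Approximation with Applications, Academic Press, 1976, 120--145.

\bibitem{BE} P. Borwein and T. Erd\'elyi, Polynomials and Polynomial Inequalities, Springer, 1995.

\bibitem{CCD} J. Cahill, P. Casazza and I. Daubechies, Phase retrieval in infinite-dimensional Hilbert spaces, Trans. Amer. Math. Soc. Ser. B 3 (2016), 63--76.

\bibitem{CCSW} Y. Chen, C. Cheng, Q. Sun and H. Wang, Phase retrieval of real-valued signals in a shift-invariant space, arXiv:1603.01592.

\bibitem{CW} Y. Chen and Y. Wang, Conjugate phase retrieval in a complex shift-invariant space, arXiv:2304.06206.

\bibitem{CJS} C. Cheng, J. Jiang and Q. Sun, Phaseless sampling and reconstruction of real-valued signals in shift-invariant spaces, arXiv:1702.06443.

\bibitem{CS} C. Cheng and Q. Sun, Stable phaseless sampling and reconstruction of real-valued signals with finite rate of innovations, arXiv:1801.05538.

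\bibitem{EZ} H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Math. Z. 86 (1964), 41--44.

\bibitem{Gro} K. Gr\"ochenig, Phase-retrieval in shift-invariant spaces with Gaussian generator, arXiv:1911.11050.

\bibitem{Levin} B. Ya. Levin, Distribution of Zeros of Entire Functions, revised edition, Amer. Math. Soc., 1980.

\bibitem{LiSun} Y. Li and W. Sun, Random phaseless sampling for causal signals in shift-invariant spaces: a zero distribution perspective, arXiv:1908.05423.

\bibitem{Naz} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. 5 (1994), 663--717.

\bibitem{PTK} R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 (2011), 308--318.

\bibitem{Rom} J. L. Romero, Sign retrieval in shift-invariant spaces with totally positive generator, arXiv:2005.08678.

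\bibitem{Sun17} W. Sun, Local and global phaseless sampling in real spline spaces, arXiv:1705.00836.

\bibitem{Sun} W. Sun, Phaseless sampling and linear reconstruction of functions in spline spaces, arXiv:1709.04779.

\end{thebibliography}

\end{document}
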